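# Learning the Best Gradient-Based Optimizer at the Cost of Running One

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret of an online optimizer depends on how well its regularizer and step size suit the losses. A master algorithm can choose among $K$ optimizers at an additive cost of $O(\sqrt{T\ln K})$, but it runs all of them in every round. The bandit approach runs only one and pays $\sqrt{KT}$. We determine this trade-off between computation and regret for families of lazy mirror descent algorithms.

For smooth convex losses, we give a master that makes at most seven optimizer calls per round in expectation. Its regret is the bound of the best optimizer, with leading constant one, plus $O(\sqrt{T\ln K})$, plus a term that does not grow with $T$. The same leading terms hold whenever the gradients share a modulus of continuity.

For losses that are only Lipschitz, this is impossible. With $M$ calls per round, the minimax regret is $\Theta(\min\{T,\sqrt{T\ln K}+\sqrt{TK/M}\})$. The lower bound lets each optimizer have its own feasible set, and it applies to all randomized masters, whatever inputs they give to the optimizers.

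## 1 Introduction

Online Convex Optimization (OCO) is a standard model for sequential prediction and for learning from large data sets [15].

**OCO Setting.** In round $t$ the learner plays a point $x_t$ of a compact convex set $\mathcal D\subset\mathbb R^d$ and pays $f_t(x_t)$, where $f_t$ is convex. Its regret against $u\in\mathcal D$ is

$$\mathcal R_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).$$

Online Mirror Descent (OMD) has regret of order $\sqrt T$. The coefficient depends on the regularizer and the step size, and the right choices are seldom known in advance. Masoudian, Arabzadeh, Jafari Siavoshani, Jalali and Amouzad [13] therefore asked for a master that competes with the best of $K$ optimizers and is about as fast as a single one.

Their Master Gradient Descent (MGD) adds $O(\sqrt{T\ln K})$ to the regret and calls every optimizer in every round. Their fast variant (FMGD) calls one optimizer and, for linear losses, adds $O(\sqrt{KT})$. They left intermediate budgets as future work.

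We find the optimal trade-off. Let $V_{\rm sm}$ and $V_{\rm Lip}$ be the minimax expected regrets with $M$ calls per round, for smooth and for Lipschitz losses respectively. Section 3.1 gives the normalization.

**Theorem 1.1.** *Let $K\ge2$ and $1\le M\le K$. With absolute implied constants,*

$$V_{\rm Lip}\asymp\min\Big\{T,\ \sqrt{T\ln K}+\sqrt{TK/M}\Big\}.$$

*If $M\ge7$, then*

$$\min\Big\{T,\ \sqrt{T\ln K}+\frac KM\Big\}\ \lesssim\ V_{\rm sm}\ \lesssim\ \sqrt{T\ln K}+\frac KM\ln K .$$

Suppose, for example, that $T\ge K^2\ln K$. For smooth losses, a constant number of calls per round attains the rate of running all $K$ optimizers. For Lipschitz losses, that rate requires order $K/\ln K$ calls per round.

### 1.1 Related Works

MetaGrad [7] and the model selection methods of Foster et al. [8] and Cutkosky [4] update every base learner in every round. Gupta, Moondra and Singh [10] show that naive alternation between mirror maps can cause linear regret, and they use Hedge over a finite portfolio instead. Zhao et al. [21] reduce an ensemble to one projection onto the domain per round, but still update all its members. Our focus on mirror descent is supported by its universality: on symmetric problems, some regularizer nearly attains the minimax regret [18, 9].

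If the optimizers are treated as unstructured experts, $M$ of which can be consulted per round, the optimal regret is $\tilde\Theta(\sqrt{TK/M})$ [17]. Saad and Blanchard [16] obtain regret independent of $T$ with limited advice when the losses are exp-concave. We need no lower bound on curvature, and linear losses are included.

We use several earlier ideas:

- playing the midpoint of two sampled experts [16];
- a surrogate loss modeled on Q-aggregation [5];
- the Prod update [3];
- control variates [11];
- rejection sampling from outdated exponential weights [1];
- cancelling gradient differences against the Bregman divergence left over by linearization [20].

The lower bound builds on Nemirovski's chain function [14] and on random rotations as in [19].

## 2 Preliminaries

### 2.1 Notation

We write $[K]=\{1,\dots,K\}$ and $B_f(a,b)=f(a)-f(b)-\langle\nabla f(b),a-b\rangle$. The dual of $\|\cdot\|_i$ is $\|\cdot\|_{i,*}$. For a nonsmooth $f$, the symbol $\nabla f$ denotes a fixed choice of subgradient.

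### 2.2 Problem Statement

Optimizer $j\in[K]$ has a step size $\eta_j>0$ and a closed regularizer $\varphi_j:\mathbb R^d\to[0,\infty]$. The regularizer has minimum $0$, is $1$-strongly convex with respect to a norm $\|\cdot\|_j$, and is infinite outside $\mathcal D$. It may also be infinite on part of $\mathcal D$, so different optimizers may search different model classes. Define

$$\Phi_j(\theta)=\max_x\{\langle\theta,x\rangle-\varphi_j(x)/\eta_j\},\qquad \Upsilon_j(\theta)=\nabla\Phi_j(\theta).$$

The point $\Upsilon_j(\theta)$ is the maximizer. It is the closed-form update of lazy OMD when $\theta$ is minus the sum of past gradients.

**Definition 2.1.** A *call* to optimizer $j$ at $\theta\in\mathbb R^d$ returns $\Upsilon_j(\theta)$ and $\Phi_j(\theta)$. A *loss query* at $x\in\mathcal D$, made after $x_t$ is played, returns $f_t(x)$ and $\nabla f_t(x)$.

A *master with budget $M$* learns about the instance only through calls and loss queries. On every instance, it makes at most $M$ calls in expectation in each round. Its expected number of loss queries is bounded independently of $d$.

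Changing $\eta_j$ amounts to rescaling $\theta$, so the master may choose the step sizes. The loss $f_t$ may depend on everything before round $t$, but not on the master's coins in round $t$. The comparator $u$ is fixed.

### 2.3 Expert Advice

If each round's expert losses lie in an interval of length $F$, Hedge has regret at most $F\sqrt{T\ln K/2}$ on every sequence. Conversely, independent uniform $\pm1$ losses force expected regret $\Omega(\min\{T,\sqrt{T\ln K}\})$. This is the order of the expected maximum of $K$ independent simple random walks. See [2, 15].

### 2.4 Online Mirror Descent

A closed convex function is $\rho$-strongly convex exactly when its conjugate has a $1/\rho$-Lipschitz gradient with respect to the dual norm [12]. Hence $\Upsilon_j$ is $\eta_j$-Lipschitz, and

$$0\le B_{\Phi_j}(\theta-g,\theta)\le\tfrac{\eta_j}2\|g\|_{j,*}^2. \tag{2.1}$$

Let $g_1,\dots,g_T$ be arbitrary and $\theta_t=-\sum_{s<t}g_s$. Summing (2.1) and using $\Phi_j(0)=0$ gives

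$$\sum_t\langle g_t,\Upsilon_j(\theta_t)-u\rangle\le\frac{\varphi_j(u)}{\eta_j}+\frac{\eta_j}2\sum_t\|g_t\|_{j,*}^2. \tag{2.2}$$

If $\varphi_j(u)\le D$ and $\|g_t\|_{j,*}\le L$, the tuned bound is $L\sqrt{2DT}$.

## 3 Proposed Methods

We first present the master for smooth losses, then a master for Lipschitz losses, and then the lower bounds. All proofs are in Appendix A.

### 3.1 Assumptions

The losses are convex on $\mathbb R^d$, and the master knows a number $F>0$ such that

$$|\langle\nabla f_t(x),y-z\rangle|\le F\qquad\text{for all }x,y,z\in\mathcal D .$$

We compare with an optimizer $i$ and a point $u$, both unknown to the master. We assume:

1. $\varphi_i(u)\le D_i$;
2. $\|\nabla f_t(x)\|_{i,*}\le L_i$ on $\mathcal D$;
3. $\mathcal D$ has diameter at most $R_i$ in $\|\cdot\|_i$.

No such bounds are assumed for the other optimizers.

The gradients have *modulus* $\omega$, a nondecreasing function, if

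$$\|\nabla f_t(x)-\nabla f_t(y)\|_{i,*}\le\omega(\|x-y\|_i)\qquad\text{for all } t \text{ and all } x,y\in\mathbb R^d.$$

The losses are *$\beta_i$-smooth* if $\omega(r)=\beta_ir$.

An instance is *normalized* if the assumptions hold with $F=4$, $D_i=2$, $L_i=1$ and $R_i=4$. We define $V_{\rm Lip}$ as the infimum, over masters with budget $M$, of the supremum of $\mathbb E\mathcal R_T(u)$ over normalized instances in all dimensions. For $V_{\rm sm}$, the losses must also be $1$-smooth.

### 3.2 Sampled Master Gradient Descent

We begin with a difficulty in the bandit approach.

**Remark 3.1.** FMGD charges the selected optimizer an affine function of $\langle\nabla f_t(x_t),x_t\rangle$. For nonlinear losses, the gradient depends on the selection, and the guarantee stated in [13] can fail.

Take $\mathcal D=[-1,1]$ and $f_t(x)=(x-1)^2/2$. Let one optimizer always predict $1/2$. Let the other be projected gradient descent started at $1$, where it stays. Before normalization their charges are $-1/4$ and $0$. The bandit algorithm therefore selects the first in $T-o(T)$ rounds, and the expected regret is $T/8-o(T)$.

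**Framework Overview.** Our master rests on three observations.

First, the cumulative linear loss of lazy OMD equals a difference of values of $\Phi_j$ plus the Bregman terms in (2.1). One call recovers the first part, however long the optimizer has been ignored. Only the Bregman terms must be estimated by sampling, and they are small for a good optimizer.

Second, each optimizer needs the gradient at its own prediction. We give all optimizers one shared gradient and add an importance-weighted correction to a few of them.

Third, if these corrections are large, then a smooth loss has a large convexity gap. Playing a midpoint lets us collect this gap, which pays for the variance of the corrections.

**Algorithm 1: Sampled Master Gradient Descent (SMGD)**

*Input:* $m\in[K]$, $\kappa=K/m$, and $0<\alpha\le1/(8\kappa F)$.

*Initialization:* $\theta^j=0$ and $w^j=1$ for all $j$.

In round $t$, write $x^j=\Upsilon_j(\theta^j)$ and $p^j=w^j/\sum_kw^k$.

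1. Draw $I,I'$ independently from $p$. Play $x_t=(x^I+x^{I'})/2$.
2. Put $y=x^I$, $g=\nabla f_t(y)$, and
$$h(x)=\tfrac12f_t(x)+f_t\big(\tfrac{x+y}2\big)-\tfrac32f_t(y).$$
3. Draw a uniformly random $m$-element set $J\subseteq[K]$. Put $\chi^j=\kappa\,\mathbf 1\{j\in J\}$.
4. Define
$$\ell^j=h(x^j),\qquad a^j=\Phi_j(\theta^j-g)-\Phi_j(\theta^j)+\langle g,y\rangle,\qquad \zeta^j=1-(1-\alpha\ell^j)e^{-\alpha a^j}.$$
5. For every $j$, update
$$\theta^j\leftarrow\theta^j-g-\chi^j\big(\nabla h(x^j)-g\big),\qquad w^j\leftarrow w^je^{\alpha a^j}(1-\chi^j\zeta^j).$$

Here $\nabla h(x)=\frac12\nabla f_t(x)+\frac12\nabla f_t(\frac{x+y}2)$. The function $h$ is convex, with $h(y)=0$ and $\nabla h(y)=g$.

The description mentions all $K$ optimizers, but almost none of these quantities has to be computed.

**Proposition 3.2.** *The weights of SMGD stay positive. A round can be implemented exactly with at most $4m+3$ calls in expectation, at most $2m+1$ loss queries, and $O(m(d+\ln K))$ further arithmetic operations in expectation. For linear losses, one loss query suffices.*

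To state the regret bound, we use the quantities of round $t$ to define

$$\Delta_t=\|\nabla h(x^i)-g\|_{i,*},\qquad G_t=B_h(u,x^i)+\tfrac12f_t(u)+\tfrac12f_t(y)-f_t\big(\tfrac{u+y}2\big)\ge0 .$$

Thus $\Delta_t$ is the size of the correction for optimizer $i$, and $G_t$ is the convexity gap.

**Proposition 3.3.** *SMGD satisfies*

$$\begin{aligned}\mathbb E\mathcal R_T(u)\le{}&\frac{D_i}{\eta_i}+(1+4\alpha\kappa F)\frac{\eta_iL_i^2T}2+\frac{\ln K}\alpha+2\alpha F^2T\\&+\mathbb E\sum_t\Big[\eta_iL_i\Delta_t+\kappa\Big(\frac{\eta_i}2+4\alpha R_i^2\Big)\Delta_t^2-G_t\Big].\end{aligned}$$

The next lemma controls the last sum.

**Lemma 3.4 (Main Lemma).** *If the losses are $\beta_i$-smooth, then $\Delta_t^2\le7\beta_iG_t$. If the gradients have modulus $\omega$, then $\Delta_t\le3\omega(r)+2G_t/r$ for every $r>0$.*

### 3.3 Learning the Best Regularizer

Each optimizer $j$ is tuned with its own nominal constants $D_j,L_j,\beta_j$. These need to be correct only for the optimizer with which we compare.

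**Theorem 3.5.** *Run SMGD with a parameter $H\ge0$ and*

$$\eta_j=\min\Big\{\frac1{L_j}\sqrt{\frac{2D_j}T},\ \frac1{14\kappa\beta_j}\Big\},\qquad \alpha=\min\Big\{\frac1F\sqrt{\frac{\ln K}{2T}},\ \frac1{8\kappa F},\ \frac1{56\kappa H}\Big\},$$

*where $1/0=\infty$. If the losses are $\beta_i$-smooth and $\beta_iR_i^2\le H$, then*

$$\mathbb E\mathcal R_T(u)\le L_i\sqrt{2D_iT}+3F\sqrt{T\ln K}+\frac Km\Big(28\beta_iD_i+2L_i\sqrt{D_i\ln K}+(8F+56H)\ln K\Big).$$

With $m=1$, the master uses at most seven calls in expectation and three loss queries per round. The first term is the bound of optimizer $i$ run alone. The second has the order of the overhead of MGD. The third does not depend on $T$.

The leading terms need much less than smoothness, and the master need not know the modulus.

**Corollary 3.6.** *Suppose the gradients have modulus $\omega$, with $\omega(r)\to0$ as $r\to0$. Run SMGD with $m=1$ and the tuning of Theorem 3.5 for $\beta_j=H=0$. As $T\to\infty$ with the other parameters fixed,*

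$$\mathbb E\mathcal R_T(u)\le L_i\sqrt{2D_iT}+3F\sqrt{T\ln K}+o(\sqrt T).$$

**Remark 3.7.** Enlarging the family does not increase the number of calls. One can therefore include a grid of nominal constants for each regularizer.

For an infinite family with a prior, one can draw $K=\lceil\varepsilon^{-1}\ln T\rceil$ members in advance. Any fixed set of prior mass $\varepsilon$ is missed with probability at most $1/T$, which adds at most $F$ to the expected regret.

### 3.4 Lipschitz Losses and Lower Bounds

Without smoothness, we use a simple *round-robin master*. It keeps $\theta_t=-\sum_{s<t}\nabla f_s(x_s)$. In each round it calls the next $M$ optimizers at $\theta_t$, in cyclic order, and stores their outputs.

Put $b=\lceil K/M\rceil$. Before round $b$, the master plays any stored output. From round $b$ on, it plays the Hedge average of the $K$ stored outputs, charging each output $x$ the loss $\langle\nabla f_t(x_t),x\rangle$.

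**Proposition 3.8.** *With $\eta_j=L_j^{-1}\sqrt{D_j/(bT)}$, the round-robin master satisfies*

$$\mathcal R_T(u)\le2L_i\sqrt{bD_iT}+F\sqrt{T\ln K}+Fb .$$

The factor $\sqrt b$ cannot be avoided.

**Theorem 3.9.** *For every master with budget $M$, there is a normalized instance with $f_1=\dots=f_T$ on which*

$$\mathbb E\mathcal R_T(u)\ge\tfrac17\min\big\{T,\sqrt{TK/M}\big\}.$$

*The dimension is polynomial in $K$, $M$, $T$ and the bound on the number of loss queries.*

This does not follow from the lower bound for limited advice [17]. Here the master can query the loss many times and call the optimizers on arbitrary inputs. By Theorem 3.5, those abilities overcome the limited-advice bound when the losses are smooth.

**Corollary 3.10.** *For deterministic masters, the bound of Theorem 3.9 holds on a normalized instance with linear losses.*

So randomization is essential in Theorem 3.5. Its additive term is also necessary, up to a logarithm.

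**Proposition 3.11.** *For every master with budget $M$, there is a normalized instance with linear losses on which $\mathbb E\mathcal R_T(u)\gtrsim\min\{T,\sqrt{T\ln K}+K/M\}$.*

## 4 Discussion and Future Work

For losses whose gradients share a modulus of continuity, a constant number of calls per round gives the same leading terms as running the whole family. For general Lipschitz losses, the round-robin master is minimax optimal.

Several questions remain open:

- The two bounds on $V_{\rm sm}$ differ by a factor $\ln K$ in the additive term, and we have not determined the optimal dependence on $\beta_i$.
- SMGD makes three loss queries per round on nonlinear losses. We do not know whether one suffices.
- Our upper bounds cover regularizers that are all bounded on a common domain, as in [13]. The construction for Theorem 3.9 gives the optimizers different feasible sets, so it does not settle that special case for nonsmooth losses.
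- SMGD uses the potentials $\Phi_j$. It does not apply to arbitrary black-box optimizers.

## Appendix A: Analysis

In A.1–A.6 we drop the subscript $i$ from $\eta,L,D,R,\beta$ and the norms. Within a round we write $f=f_t$. We repeatedly use

$$\ln(1-x)\ge-x-x^2\qquad(x\le1/2).$$

### A.1 Auxiliary Lemmas

**Lemma A.1.** *Let $z^j=a^j+\ell^j$. In every round and for every $j$,*

$$|a^j|\le F,\qquad|\ell^j|\le F,\qquad 0\le\zeta^j\le\alpha z^j+\alpha^2F^2\le\frac1{2\kappa}.$$

*Moreover, $(z^i)^2\le F\eta L^2+2R^2\Delta_t^2$.*

*Proof.* Every value of $\Upsilon_j$ lies in $\mathcal D$, and

$$a^j=\int_0^1\langle g,\,y-\Upsilon_j(\theta^j-\lambda g)\rangle\,d\lambda .$$

Hence $|a^j|\le F$. Next, $h(x)$ is the sum of $\frac12(f(x)-f(y))$ and $f(\frac{x+y}2)-f(y)$. For $x\in\mathcal D$ each has absolute value at most $F/2$, so $|\ell^j|\le F$.

Since $h(y)=0$ and $\nabla h(y)=g$,

$$z^j=B_{\Phi_j}(\theta^j-g,\theta^j)+B_h(x^j,y)\ge0. \tag{A.1}$$

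Therefore $0<1-\zeta^j\le e^{-\alpha z^j}\le1$. Also,

$$\zeta^j\le-\ln(1-\zeta^j)=\alpha a^j-\ln(1-\alpha\ell^j)\le\alpha z^j+\alpha^2F^2 .$$

As $z^j\le2F$ and $\alpha\kappa F\le1/8$, the right side is at most $1/(2\kappa)$.

For $j=i$, the first term of (A.1) is at most $\eta L^2/2$ by (2.1). It also equals $\int_0^1\langle g,x^i-\Upsilon_i(\theta^i-\lambda g)\rangle d\lambda$, which is at most $F$. Its square is thus at most $F\eta L^2/2$.

By convexity, the second term is at most $\langle\nabla h(x^i)-g,x^i-y\rangle\le R\Delta_t$. The last claim follows from $(a+b)^2\le2a^2+2b^2$. ∎

**Lemma A.2.** *Let $\psi$ be convex on $\mathbb R^d$, with gradient of modulus $\omega$. For all $a,b$ and $r>0$,*

$$B_\psi(a,b)\ge r\|\nabla\psi(a)-\nabla\psi(b)\|_*-\int_0^r\omega(s)\,ds .$$

*In particular, if $\psi$ is $\beta$-smooth, then $\|\nabla\psi(a)-\nabla\psi(b)\|_*^2\le2\beta B_\psi(a,b)$.*

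*Proof.* The function $B_\psi(\cdot,b)$ is nonnegative, and its gradient at $a$ is $\delta=\nabla\psi(a)-\nabla\psi(b)$. Choose a unit vector $v$ with $\langle\delta,v\rangle=\|\delta\|_*$. Then

$$0\le B_\psi(a-rv,b)\le B_\psi(a,b)-r\|\delta\|_*+\int_0^r\omega(s)\,ds.$$

For the last claim take $r=\|\delta\|_*/\beta$. If $\beta=0$ or $\delta=0$, the claim is immediate. ∎

### A.2 Proof of Proposition 3.2

Positivity follows from $\kappa\zeta^j\le1/2$.

*Representation.* We store a shared vector $\bar\theta$, a shared scalar $c$, private vectors $\delta^j$ and private scalars $b^j$, all initially zero. We maintain

$$\theta^j=\bar\theta+\delta^j,\qquad \ln w^j=\alpha\big(\Phi_j(\theta^j)+c\big)+b^j .$$

One call then gives both $x^j$ and $w^j$.

Step 5 replaces $\bar\theta$ by $\bar\theta-g$ and $c$ by $c+\langle g,y\rangle$. This performs the required update for every $j\notin J$.

For $j\in J$, we call optimizer $j$ at the old $\theta^j$, at $\theta^j-g$, and at the new $\theta^j$. We query the loss at $x^j$ and $(x^j+y)/2$. These answers determine the new $\delta^j$, $w^j$ and $b^j$. Including the query at $y$, this takes $3m$ calls and $2m+1$ loss queries. For linear losses the query at $y$ determines $h$.

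*Sampling.* We also store estimates $\tilde w^j$, initially $1$. At the end of a round we set $\tilde w^j=w^j$ for $j\in J$. We do the same for the next $m$ indices in a fixed cyclic order, which takes $m$ more calls.

Whenever an estimate is used, it has missed at most $\lceil\kappa\rceil-1\le\kappa$ updates. Each missed update is a multiplication by $e^{\alpha a^j}$. Hence

$$|\ln(w^j/\tilde w^j)|\le\alpha\kappa F\le1/8 .$$

To sample from $p$, propose $j$ with probability proportional to $\tilde w^j$, call optimizer $j$, and accept with probability

$$e^{-1/8}w^j/\tilde w^j\in[e^{-1/4},1].$$

The accepted index has law exactly $p$. Two samples take at most $2e^{1/4}<3$ calls in expectation. A binary tree of partial sums supports each proposal and each change of $\tilde w^j$ in $O(\ln K)$ operations. ∎

### A.3 Proof of Proposition 3.3

*Decomposition.* Condition on the past and on $f_t$. Since $I$ and $I'$ are independent with law $p$,

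$$\mathbb E\langle p,\ell\rangle=\tfrac12\mathbb Ef(y)+\mathbb Ef(x_t)-\tfrac32\mathbb Ef(y)=\mathbb E[f(x_t)-f(y)].$$

The definitions of $h$ and $G_t$ give

$$f(u)-f(y)=h(u)+G_t-B_h(u,x^i)=\ell^i+\langle\nabla h(x^i),u-x^i\rangle+G_t .$$

Subtracting,

$$\mathbb E[f(x_t)-f(u)]=\mathbb E\big[(\langle p,\ell\rangle-\ell^i)+\langle\nabla h(x^i),x^i-u\rangle-G_t\big]. \tag{A.2}$$

Let $\mathbb E_J$ denote expectation over $J$ alone. Each $\chi^j$ equals $\kappa$ with probability $1/\kappa$ and is otherwise zero.

*The weights.* We have

$$\mathbb E_Jw_{t+1}^j=w_t^je^{\alpha a^j}(1-\zeta^j)=w_t^j(1-\alpha\ell^j).$$

With $W_t=\sum_jw_t^j$, the inequality $\ln x\le x-1$ gives

$$\mathbb E_J\ln(W_{t+1}/W_t)\le-\alpha\langle p,\ell\rangle .$$

For optimizer $i$, Lemma A.1 gives

$$\begin{aligned}\mathbb E_J\ln(w_{t+1}^i/w_t^i)&=\alpha a^i+\kappa^{-1}\ln(1-\kappa\zeta^i)\\&\ge\alpha a^i-\zeta^i-\kappa(\zeta^i)^2\\&\ge-\alpha\ell^i-2\alpha^2F^2-2\kappa\alpha^2(z^i)^2 .\end{aligned}$$

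The last step uses $2\kappa\alpha^4F^4\le\alpha^2F^2$.

Now sum over $t$, and use $w_1^i=1$, $W_1=K$ and $w_{T+1}^i\le W_{T+1}$. With the bound on $(z^i)^2$ from Lemma A.1, we obtain

$$\mathbb E\sum_t(\langle p,\ell\rangle-\ell^i)\le\frac{\ln K}\alpha+2\alpha F^2T+2\alpha\kappa F\eta L^2T+4\alpha\kappa R^2\,\mathbb E\sum_t\Delta_t^2. \tag{A.3}$$

*The optimizer.* Optimizer $i$ receives the vectors $\hat g=g+\chi^i(\nabla h(x^i)-g)$. They satisfy

$$\mathbb E_J\hat g=\nabla h(x^i),\qquad \mathbb E_J\|\hat g\|_*^2\le\Big(1-\frac1\kappa\Big)L^2+\frac{(L+\kappa\Delta_t)^2}\kappa=L^2+2L\Delta_t+\kappa\Delta_t^2 .$$

The point $x^i$ is determined before $J$ is drawn. Taking expectations in (2.2) therefore gives

$$\mathbb E\sum_t\langle\nabla h(x^i),x^i-u\rangle\le\frac D\eta+\frac{\eta L^2T}2+\mathbb E\sum_t\Big(\eta L\Delta_t+\frac{\eta\kappa}2\Delta_t^2\Big). \tag{A.4}$$

Substitute (A.3) and (A.4) into the sum of (A.2). ∎

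### A.4 Proof of Lemma 3.4

Let $c=(u+y)/2$. Then

$$G_t=B_h(u,x^i)+\tfrac12B_f(u,c)+\tfrac12B_f(y,c).$$

Put

$$A_1=\|\nabla h(x^i)-\nabla h(u)\|_*,\quad A_2=\|\nabla f(u)-\nabla f(c)\|_*,\quad A_3=\|\nabla f(c)-g\|_* .$$

Since $\nabla h(u)=\frac12\nabla f(u)+\frac12\nabla f(c)$, we have $\Delta_t\le A_1+\frac12A_2+A_3$.

If $f$ is $\beta$-smooth, so is $h$. Lemma A.2 and the Cauchy–Schwarz inequality give

$$\Delta_t\le\sqrt{2\beta}\sqrt{B_h(u,x^i)}+\sqrt\beta\sqrt{\tfrac12B_f(u,c)}+\sqrt{4\beta}\sqrt{\tfrac12B_f(y,c)}\le\sqrt{7\beta G_t}.$$

If $\nabla f$ has modulus $\omega$, so does $\nabla h$. By Lemma A.2, each $A_k$ is at most $\omega(r)$ plus $1/r$ times the corresponding Bregman divergence. Thus $\Delta_t\le\frac52\omega(r)+2G_t/r$. ∎

### A.5 Proofs of Theorem 3.5 and Corollary 3.6

For the theorem, Lemma 3.4 and the choice of parameters give

$$\eta L\Delta_t\le7\beta\eta^2L^2+\tfrac14G_t,\qquad \tfrac12\kappa\eta\Delta_t^2\le\tfrac14G_t,\qquad 4\alpha\kappa R^2\Delta_t^2\le\tfrac12G_t .$$

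So the last sum in Proposition 3.3 is at most $7\beta\eta^2L^2T\le14\beta D$. The other terms satisfy

$$\frac D\eta+\frac{\eta L^2T}2\le L\sqrt{2DT}+14\kappa\beta D,\qquad 2\alpha\kappa F\eta L^2T\le2\kappa L\sqrt{D\ln K},$$

$$\frac{\ln K}\alpha+2\alpha F^2T\le2F\sqrt{2T\ln K}+\kappa(8F+56H)\ln K .$$

Adding these bounds proves the theorem.

For the corollary, the last three bounds hold with $\beta=H=0$. Since $\Delta_t\le2L$, each bracket in Proposition 3.3 is at most $C\Delta_t/\sqrt T-G_t$, where

$$C=(1+K)\sqrt{2D}+8KLR^2\sqrt{\ln K}/F .$$

Apply Lemma 3.4 with $r=2C/\sqrt T$. The brackets then sum to at most $3C\sqrt T\,\omega(2C/\sqrt T)=o(\sqrt T)$. ∎

### A.6 Proof of Proposition 3.8

Let $g_t=\nabla f_t(x_t)$. By convexity and (2.2),

$$\mathcal R_T(u)\le\sum_t\langle g_t,x_t-\Upsilon_i(\theta_t)\rangle+\frac D\eta+\frac{\eta L^2T}2 .$$

The rounds $t<b$ contribute at most $Fb$ to the sum.

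For $t\ge b$, the stored output of optimizer $i$ is at most $b-1$ rounds old. It is therefore within distance $\eta(b-1)L$ of $\Upsilon_i(\theta_t)$. By the Hedge bound, these rounds contribute at most $F\sqrt{T\ln K}+\eta(b-1)L^2T$.

Finally, $D/\eta+\eta bL^2T=2L\sqrt{bDT}$. ∎

### A.7 Proof of Theorem 3.9

We build one chain of $n$ hidden directions for each optimizer. Gradients reveal a direction only under heavy noise. A call removes the noise from one direction of one chain. Only one optimizer can reach the end of its chain, and it looks like the others until its $n$-th call.

**Step 1: the loss.** Let $Q$ bound the expected total number of loss queries. Set

$$n=\lceil8MT/K\rceil,\qquad S=\lceil8(MT+Q+T)\rceil,\qquad \varepsilon=n^{-1/2},\qquad \mu=\frac{\varepsilon}{20KnS},$$

$$\Lambda=\frac{4\sqrt S}{\mu},\qquad \nu=\big(K(1+\Lambda^2)\big)^{-1/2},\qquad \tau=\frac{\nu^2}{4\sqrt n}.$$

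Let $N=Kn(S+1)$ and $d=N+\lceil8NS/\tau^2\rceil$. Apply a Haar-random orthogonal map of $\mathbb R^d$ to a fixed orthonormal family of $N$ vectors. Denote the resulting frame by $e_{j,k}$ and $v_{j,k,s}$, for $j\in[K]$, $k\in[n]$ and $s\in[S]$.

Put $g_{j,k,s}=e_{j,k}+\Lambda v_{j,k,s}$ and $\gamma_{k,s}=5\mu((k-1)S+s-1)$. The loss in every round is

$$f(x)=\max\Big\{-\varepsilon,\ \sum_{j=1}^K\max_{k,s}\big(-\langle g_{j,k,s},x\rangle-\gamma_{k,s}\big)\Big\}.$$

Subgradients are chosen by taking the lexicographically first maximizers.

Let $\Pi_j$ be the orthogonal projection onto $\operatorname{span}\{e_{j,k}:k\in[n]\}$. All optimizers use the norm $\|\cdot\|$ whose dual is

$$\|g\|_*=\max\Big\{\max_j\|\Pi_jg\|_2,\ \nu\|g\|_2\Big\}.$$

Then $\|x\|_2\le\|x\|\le\|x\|_2/\nu$, and $\|x\|=\|x\|_2$ on the range of each $\Pi_j$. Every subgradient of $f$ has dual norm at most $1$.

Let $\mathcal D=\{x:\|x\|\le2\}$. The constants $L_i=1$, $R_i=4$ and $F=4$ are then valid. The proof below applies even if the master plays and queries anywhere in the Euclidean ball of radius $2$, which contains $\mathcal D$.

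**Step 2: the optimizers.** We define instances $0,1,\dots,K$. In instance $i$, put $n_j=n$ if $j=i$ and $n_j=n-1$ otherwise. Let

$$W_j=\{w\in\mathbb R_+^{n_j}:\|w\|_2\le1\},\qquad \sigma(\theta)=\tau\sqrt{1+\|\theta\|_2^2},$$

$$\Psi_j(\theta)=\max_{w\in W_j}\Big\{\sum_kw_k\langle e_{j,k},\theta\rangle+\Big(\sqrt n-\sum_kw_k\Big)\sigma(\theta)-\frac{\|w\|_2^2}2\Big\}-\sqrt n\,\tau .$$

Since $\sum_kw_k\le\sqrt n$, the function $\Psi_j$ is convex. Also $\Psi_j(0)=0$.

The unique maximizer $w(\theta)$ is the Euclidean projection of $(\langle e_{j,k},\theta\rangle-\sigma(\theta))_k$ onto $W_j$. In particular,

$$\langle e_{j,k},\theta\rangle\le\tau\|\theta\|_2\quad\Longrightarrow\quad w_k(\theta)=0. \tag{A.5}$$

By Danskin's theorem [6],

$$\nabla\Psi_j(\theta)=\sum_kw_k(\theta)e_{j,k}+\Big(\sqrt n-\sum_kw_k(\theta)\Big)\nabla\sigma(\theta).$$

Both $\sigma$ and $\nabla\sigma$ are $\tau$-Lipschitz in the Euclidean norm, and $\sqrt n\,\tau/\nu\le\sqrt n\,\tau/\nu^2=1/4$. Hence $\|\nabla\Psi_j\|\le5/4$.

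If $\|\theta-\theta'\|_*=r$, then $\|\theta-\theta'\|_2\le r/\nu$ and $\|w(\theta)-w(\theta')\|_2\le\frac54r$. It follows that

$$\|\nabla\Psi_j(\theta)-\nabla\Psi_j(\theta')\|\le\tfrac54r+\tfrac14\cdot\tfrac54r+\tfrac14r\le2r .$$

Thus $\varphi_j=2\Psi_j^*$ is $1$-strongly convex, has minimum $0$, and is infinite outside $\mathcal D$. Up to rescaling, a call to optimizer $j$ evaluates $\Psi_j$ and $\nabla\Psi_j$.

In instance $i\ge1$, take $u=\varepsilon\sum_{k\le n}e_{i,k}$. The choice $w=(\varepsilon,\dots,\varepsilon)$ shows that $\Psi_i(\theta)\ge\langle u,\theta\rangle-\frac34$. So $\varphi_i(u)\le2$, and the instance is normalized. Moreover, $f(u)=-\varepsilon=\min f$.

**Step 3: a simulated run.** Fix the master's coins. Count each call, loss query and play as a *step*, and let $\xi_q$ be the vector submitted at step $q$. Define

$$k_j(q)=\min\{n,\ 1+\text{number of calls to }j\text{ in steps }1,\dots,q\},$$

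$$\mathcal V_q=\{e_{j,k}:k<k_j(q)\}\cup\{g_{j,k,s}:k\le k_j(q),\ s\le q\}.$$

We simulate at most $S$ steps. Step $q$ is answered from the formulas for $f$ and $\Psi_j$, keeping only the affine pieces and the coordinates $w_k$ whose vectors belong to $\mathcal V_q$. By induction, the master's action at step $q$ is a function of the labelled vectors in $\mathcal V_{q-1}$.

Condition on these vectors, and let $E$ be their span. The labels revealed at each step were determined by vectors revealed earlier. The conditional law of the frame is therefore invariant under orthogonal maps that fix $E$ pointwise.

For a frame vector $b$, let $b^\perp$ be its component orthogonal to $E$. Invariance gives

$$\mathbb E\big[\langle b^\perp,\xi_q\rangle^2\mid\mathcal V_{q-1}\big]\le\frac{\|\xi_q\|_2^2}{d-N}.$$

By Markov's inequality and a union bound, the following event $\mathcal E$ has probability at least $7/8$:

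$$|\langle b^\perp,\xi_q\rangle|\le\tau\|\xi_q\|_2\quad\text{for all frame vectors $b$ and all simulated steps $q$.}$$

**Step 4: the simulation is exact.** Assume $\mathcal E$, fix a step $q$, and write $k_j=k_j(q-1)$. We record two facts.

(a) The vectors $e_{j,k}$ with $k>k_j$ are orthogonal to $E$. So are the vectors $v_{j,k,s}$ with $k>k_j$ or $s\ge q$. Their inner products with $\xi_q$ are at most $\tau\|\xi_q\|_2$ in absolute value.

(b) We have $|\langle e_{j,k_j},\xi_q\rangle|\le(\tau+\sqrt S/\Lambda)\|\xi_q\|_2$.

To prove (b), note that $e_{j,k_j}$ is orthogonal to all revealed vectors except the $g_{j,k_j,s}$. These in turn are orthogonal to all the other revealed vectors. For $x=\sum_sc_sg_{j,k_j,s}$,

$$|\langle e_{j,k_j},x\rangle|\le\sqrt S\,\|c\|_2\le\sqrt S\,\|x\|_2/\Lambda .$$

So the projection of $e_{j,k_j}$ onto $E$ has norm at most $\sqrt S/\Lambda$, and (b) follows.

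*Suppose step $q$ is a loss query or a play.* Then $\|\xi_q\|_2\le2$ and $k_j(q)=k_j$. Since $\tau\le\mu/(4\Lambda)$, facts (a) and (b) give

$$|\langle e_{j,k},\xi_q\rangle|\le\mu\quad(k\ge k_j),\qquad \Lambda|\langle v_{j,k,s},\xi_q\rangle|\le\mu\quad(k>k_j\text{ or }s\ge q).$$

Consecutive offsets $\gamma_{k,s}$ differ by $5\mu$. Hence, in the $j$-th maximum:

- a piece $(k,s)$ with $k\le k_j$ and $s>q$ is strictly smaller than piece $(k,q)$;
- a piece with $k>k_j$ is strictly smaller than piece $(k_j,q)$.

All maximizing pieces are therefore in $\mathcal V_q$, and the simulated answer is correct. The pieces $(k_j,q)$ also give

$$f(\xi_q)\ge-K\big(2\mu+5\mu(nS-1)\big)\ge-\varepsilon/4. \tag{A.6}$$

*Suppose step $q$ is the $c$-th call to optimizer $j$.* If $c\le n-1$, then $k_j=c$ and $e_{j,1},\dots,e_{j,c}\in\mathcal V_q$. By (a) and (A.5), $w_k(\xi_q)=0$ for $k>c$. The simulated answer is then correct in every instance.

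If $c\ge n$, then $e_{j,1},\dots,e_{j,n-1}\in\mathcal V_q$. The answer is correct in every instance except possibly instance $j$.

Thus, on $\mathcal E$, the simulation agrees with the run on instance $0$ for the first $S$ steps. Within those steps, it agrees with the run on instance $i$ until the $n$-th call to optimizer $i$.

**Step 5: conclusion.** Draw $i\in[K]$ uniformly, independently of the frame and the master's coins.

By Markov's inequality, the run on instance $0$ has more than $S$ steps with probability at most $1/8$. It calls optimizer $i$ at least $n$ times with probability at most $MT/(Kn)\le1/8$.

With probability at least $5/8$, neither of these happens and $\mathcal E$ holds. In that case every play on instance $i$ satisfies (A.6). The regret is always nonnegative, because $u$ minimizes $f$. Hence

$$\mathbb E\mathcal R_T(u)\ge\frac58\cdot\frac34\cdot\frac T{\sqrt n}\ge\frac17\min\big\{T,\sqrt{TK/M}\big\},$$

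where we used $n\le9\max\{1,MT/K\}$. Some fixed frame and index $i$ attain this bound. ∎

### A.8 Proof of Corollary 3.10

Given a deterministic master, form a master for convex losses as follows. After it plays $x_t$, give it the linear loss $\langle\nabla f_t(x_t),\cdot\rangle$. This does not change the number of calls, so Theorem 3.9 applies to the new master.

By determinism, the resulting linear losses form a fixed sequence. By convexity, the original master's regret on that sequence is at least the new master's regret on $f$. ∎

### A.9 Proofs of Proposition 3.11 and Theorem 1.1

The convex indicator of a single point is a valid regularizer. Take the indicators of the $K$ vertices of the simplex, with the $\ell_1$ norm and independent uniform $\pm1$ losses. Section 2.3 gives the lower bound $\Omega(\min\{T,\sqrt{T\ln K}\})$.

For the other term, take $\mathcal D=[-1,1]^T$ with the $\ell_\infty$ norm. Draw $u\in\{\pm1\}^T$ and $i\in[K]$ uniformly and independently, and put $f_t(x)=-u(t)\,x(t)$. Let $\varphi_i$ be the indicator of $\{u\}$, and let every other regularizer be the indicator of $\{0\}$.

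Until optimizer $i$ is called, the run coincides with the run in which all $K$ regularizers are indicators of $\{0\}$. So optimizer $i$ is called before $x_t$ is played with probability at most $Mt/K$. Conditional on its not being called, $u(t)$ is uniform and independent of $x_t$.

The expected regret in round $t$ is therefore at least $1-Mt/K$, and it is never negative. Summing gives at least $\frac12\min\{T,\lfloor K/(2M)\rfloor\}$. The larger of the two bounds proves Proposition 3.11.

For Theorem 1.1, the lower bounds are Theorem 3.9 and Proposition 3.11. The upper bound on $V_{\rm Lip}$ follows from Proposition 3.8 and the trivial bound $FT$, since $\min\{b,T\}\le\sqrt{bT}$. The upper bound on $V_{\rm sm}$ is Theorem 3.5 with $m=\lfloor(M-3)/4\rfloor$ and $H=16$. ∎
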